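# Value Iteration without Recurrence Assumptions for Risk-sensitive Markov Decision Processes with Definable Prospect Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average criterion for finite Markov decision processes in which risk is modeled by a prospect map that is linear in the policy. Shen, Grünewälder and Obermayer treat this problem by value iteration under a contraction assumption. We remove that assumption for all prospect maps definable in an o-minimal structure, a class that contains the entropic, mean-semideviation and Choquet maps and allows mixed risk preferences. The optimal average prospect $J^*$ may depend on the state, and the optimality equation may have no solution. We prove that the iterates nevertheless satisfy $v_{t+p}-v_t\to pJ^*$, where $p$ depends only on the number of states and is the least such lag. With damping, the Bellman residual converges to $J^*$, and every sufficiently late greedy policy is optimal. For semialgebraic maps the convergence has a polynomial rate. The result on increments also holds for finite zero-sum stochastic games.

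## 1 Introduction

Many risks are irreversible. A machine may be damaged beyond repair, and a firm may go bankrupt. In a Markov decision process (MDP) with such events, long-run performance depends on the initial state. A theory of risk-sensitive control should therefore cover models that never forget where they started.

Shen, Grünewälder and Obermayer [1] describe risk by *prospect maps*, which need be neither convex nor coherent. Their main result on the average criterion, Theorem 4.2, assumes a multistep contraction in the Hilbert semi-norm. It asserts that the *average prospect optimality equation* (APOE) has a solution and that value iteration converges. Consequently the increments $v_{t+1}-v_t$ yield the optimal value, and the greedy actions yield an optimal policy. The assumption forces the value to be the same at all states, and the authors leave open how to verify it.

Much of the related work also concerns a constant value. Doeblin-type conditions are used in [2, 3], and criteria for solvability are given in [4, 5]. When the APOE is solvable, value iteration is asymptotically periodic [6, 7]. Damped iteration has been analyzed for irreducible stochastic games and entropy games in [8]. The general theorem of Baillon, Bruck and Reich [9] on damped iteration gives the limit of the *norm* of the increments. This settles their convergence when the value is constant, but does not control the individual states otherwise.

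For a state-dependent value, convergence of the increments is known in special classes. These include classical MDPs [10, 11], piecewise affine operators [12, 13], and maximizing recursions with nonnegative matrices [14]. Recent papers give planning methods for deterministic games [15] and for robust MDPs [16, 17], whose prospect maps are concave and coherent.

The closest general result is due to Bolte, Gaubert and Vigeral [18]. They prove that $v_t/t$ converges for every nonexpansive map definable in an o-minimal structure. In other words, the increments converge in the Cesàro sense. For finite stochastic games, Bewley and Kohlberg [19] expand $v_t$ with an error $O(\log t)$, which also leaves the individual increments undetermined.

Our contributions are as follows.

1. For every definable prospect map on $N$ states, $v_{t+p}-v_t\to pJ^*$, where
$$p:=\operatorname{lcm}\Big\{1,2,\dots,\tbinom{N}{\lfloor N/2\rfloor}\Big\}.$$
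No recurrence, convexity or solvability assumption is made. This strengthens the Cesàro convergence of [18] for Bellman operators. To our knowledge it is new even for finite stochastic games.
2. For the same maps, damping reduces the lag to one, and all sufficiently late greedy policies are optimal at every state. Without damping, late blocks of $p$ greedy policies give optimal periodic policies.
3. The same conclusions hold without definability if the span of the iterates grows sublinearly. This includes the setting of [1]. The convergence claim of [1] needs a correction, since its assumption permits periodic iterates (Sec. 5). Our theorem contains the corrected statement.

Sec. 2 fixes the notation. Sec. 3 proves two estimates, one combinatorial and one geometric. Sec. 4 combines them across all time scales to obtain the main theorem. Sec. 5 gives applications and counterexamples.

## 2 Setup

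### 2.1 Prospect Maps and the Average Criterion

The state space is $\mathbf X=\{1,\dots,N\}$, with $N\ge2$, and the action space $\mathbf A$ is finite. For $v\in\mathbb R^N$, we write $\max v$ and $\min v$ for its extreme coordinates, $\|v\|$ for the sup-norm, and $\|v\|_H=\max v-\min v$. Scalars are identified with constant vectors.

Each pair $(x,a)$ carries a reward $r(x,a)$ and a prospect map $R(\cdot|x,a):\mathbb R^N\to\mathbb R$. This map is monotone, commutes with the addition of constants, and vanishes at $0$. As in Assumption 3.1 of [1], the prospect is throughout *linear in the policy*. Thus, for a one-step policy $\pi$, we put
$$F^\pi(v)(x):=\sum_a\pi(a|x)\big[r(x,a)+R(v|x,a)\big],\qquad F(v)(x):=\max_a\big[r(x,a)+R(v|x,a)\big].$$
A deterministic policy $f$ is *greedy at $v$* if $F^f(v)=F(v)$. For a Markov policy $\boldsymbol\pi=[\pi_0,\pi_1,\dots]$, the average prospect and its optimal value are
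$$J(x,\boldsymbol\pi):=\liminf_{T\to\infty}\frac1T\,F^{\pi_0}\circ\dots\circ F^{\pi_T}(0)(x),\qquad J^*(x):=\sup_{\boldsymbol\pi}J(x,\boldsymbol\pi).$$
Since $F^\pi\le F$ and these maps are monotone,
$$J^*\le\liminf_{T\to\infty}F^{T+1}(0)/T.\tag{1}$$

The APOE is the equation $F(h)=h+\rho$, with $h\in\mathbb R^N$ and $\rho\in\mathbb R$. Write $R^f(v)(x):=R(v|x,f(x))$. The *contraction assumption* (Assumption 4.1 of [1]) requires an integer $k$ and $\beta<1$ such that every composition $R^{f_0}\circ\dots\circ R^{f_{k-1}}$ is $\beta$-Lipschitz for $\|\cdot\|_H$.

### 2.2 Nonexpansiveness

A map $G:\mathbb R^N\to\mathbb R^N$ is *topical* if it is monotone and commutes with the addition of constants. Equivalently,
$$\max(G(u)-G(v))\le\max(u-v)\quad\text{for all }u,v.$$
Topical maps are nonexpansive in the sup-norm. The maps $F$ and $F^\pi$ are topical. Conversely, every topical $G$ is the operator $F$ of a one-action model, with $r=G(0)$ and $R=G-G(0)$.

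We use two published results about a topical map $G$ on $\mathbb R^N$.

- **(GG)** If an orbit of $G$ is bounded in $\|\cdot\|_H$, then $G(h)=h+\rho$ for some $h\in\mathbb R^N$ and $\rho\in\mathbb R$ [4].
- **(LS)** Every periodic point of $G$ has minimal period at most $\binom N{\lfloor N/2\rfloor}$ [6].

For $\tau>0$, the *resolvent* $S_\tau(z)$ of $G$ is the solution $u$ of
$$(1+\tau)u=z+\tau G(u).$$
It exists and is unique by the contraction principle. The following estimates are standard, and (c) follows the method of Crandall and Liggett [20].

**Lemma 2.1.** *Let $\mu=\|G(z)-z\|$.*

*(a) $S_\tau$ is topical, and $\|S_\tau(z)-z\|\le\tau\mu$.*

*(b) $\|S_\tau(z)-S_{\tau'}(z)\|\le|1-\tau'/\tau|\,\|S_\tau(z)-z\|$.*

*(c) $\|S_\tau^n(z)-G^k(z)\|\le\mu\sqrt{(n\tau-k)^2+n\tau(1+\tau)}$ for all integers $n,k\ge0$.*

*Proof.* Let $u=S_\tau(z)$ and $u'=S_\tau(z')$. Part (a) follows from
$$(1+\tau)\max(u-u')\le\max(z-z')+\tau\max(u-u'),\qquad(1+\tau)\|u-z\|\le\tau\|u-z\|+\tau\mu.$$
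Part (b) follows from the identity $u=S_{\tau'}\big(z+(1-\tau'/\tau)(u-z)\big)$.

For (c), let $a_{n,k}$ be the left side and $b_{n,k}$ the expression under the root. Then $a_{0,k}\le k\mu$ and $a_{n,0}\le n\tau\mu$. For $n,k\ge1$,
$$(1+\tau)a_{n,k}\le a_{n-1,k}+\tau a_{n,k-1},\qquad(1+\tau)b_{n,k}=b_{n-1,k}+\tau b_{n,k-1}.$$
Induction on $n+k$ and concavity of the square root finish the proof. □

### 2.3 Definable Prospect Maps

Fix an o-minimal structure on the real field [21]. This is a family of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are required to be finite unions of points and intervals. Members of the family, and functions whose graphs belong to it, are called *definable*. Any set described by a first-order formula in definable data is definable.

By Wilkie's theorem [22], there is such a structure containing $\exp$. It contains all functions built from finitely many arithmetic operations, exponentials, logarithms, real powers, definable case distinctions, and suprema or infima over definable sets.

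We call $R$ *definable* if all the functions $R(\cdot|x,a)$ are definable. Then so are $F$ and each $F^f$. If $G$ is definable, so is $(\tau,z)\mapsto S_\tau(z)$. We need the following facts [21].

- **(O1)** A definable function on a half-line $(c,\infty)$ is eventually $C^1$ and monotone. Its derivative is definable.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Suppose $Y$ is definable and, for every $\lambda>0$, contains a point $(\lambda,t,z)$ with $t\ge\lambda$. Then there are definable functions $z(t)$ and $\lambda(t)\to\infty$ with $(\lambda(t),t,z(t))\in Y$ for all large $t$.

To obtain (O3), select $(t(\lambda),z(\lambda))$ by (O2), and invert $t(\lambda)$ using (O1).

**Lemma 2.2.** *Let $w$ be a definable scalar or vector function with $w(t)=O(t)$. For all large $t$ and all $0\le s\le t$,*
$$\|w'(t)\|\le\frac{1+2\|w(t)\|}{t},\qquad\|w(t+s)-w(t)\|\le8\big(1+\|w(t)\|\big)\frac st.$$

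*Proof.* It suffices to treat scalar $w$. If $w$ has a finite limit, then $tw'(t)\to0$. Indeed, $tw'(t)$ has a limit in $[-\infty,\infty]$ by (O1), and a nonzero limit would make $w$ unbounded. If $|w|\to\infty$, then $tw'/w$ has a limit in $[0,\infty]$, which is at most $1$ because $w=O(t)$. This proves the first inequality.

Consequently $u=1+2|w|$ satisfies $u'\le2u/t$ for large $t$, so $u\le4u(t)$ on $[t,2t]$. Integrating the first inequality gives the second. □

## 3 Two Estimates

### 3.1 Halving a Lag

Put
$$q:=\operatorname{lcm}\{1,\dots,2^N\},\qquad m:=2q\cdot2^N.$$
Note that $p$ divides $q$. For a sequence $(y_k)$ in $\mathbb R^N$, write
$$D(k,s):=\max(y_{k+s}-y_k).$$
We show that if $D$ is almost nonincreasing in $k$, then a bound on the slope over lag $2q$ leads to almost the same bound over lag $q$. There must be no multiplicative loss, because this step will be repeated an unbounded number of times.

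Call a function on $\mathbb R^d$ *polyhedral* if it is built from linear forms by finitely many linear combinations and maxima. The next lemma is a form of Hoffman's error bound [23].

**Lemma 3.1.** *Let $\varphi,\psi$ be polyhedral, with $\psi\ge0$. If $\varphi\le0$ wherever $\psi=0$, then $\varphi\le C\psi$ for some $C\ge0$.*

*Proof.* Cover $\mathbb R^d$ by finitely many polyhedral cones on which both functions are linear. Each cone has finitely many generators. Choose $C$ so that the inequality holds at all of them. □

**Lemma 3.2.** *There is a constant $C$, depending only on $N$, such that for all $y_0,\dots,y_m\in\mathbb R^N$,*
$$2D(0,q)-D(0,2q)\le C\max_{k\ge0,\ s\ge1,\ k+s\le m}|D(k,s)-D(0,s)|.$$

*Proof.* We adapt the coding by extreme pairs used in [6] to sequences that need not be periodic.

By Lemma 3.1 we may assume that $D(k,s)=d(s)$ does not depend on $k$. Then $d$ is subadditive on $\{1,\dots,m\}$. Replacing $y_k$ by $y_k-kc$, with $c\in\mathbb R$, changes neither side of the inequality. We may therefore assume $d(2q)=0$, and must show $d(q)\le0$.

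If $d(a)\le0$ for some $a\le2^N$, this follows from subadditivity, because $a$ divides $q$. Suppose instead that $d(a)>0$ for all $1\le a\le2^N$.

Consider words $(a_1,\dots,a_n)$ with letters in $\{1,\dots,2^N\}$ and $1\le n\le2q$. Call a word *additive* if $d(\sum a_i)=\sum d(a_i)$. By subadditivity, every consecutive subword of an additive word is additive. A word of length $2q$ has a nonempty consecutive subword whose sum is divisible by $2q$. At that sum $d\le0$, so the word is not additive.

Hence every letter begins an additive word that cannot be extended by a further letter. The sum $s$ of this word satisfies
$$s\le m-2^N,\qquad d(s+a)<d(s)+d(a)\quad\text{for all }1\le a\le2^N.\tag{2}$$
For $0\le k\le2^N$, let
$$E_k:=\{x\in\mathbf X:\ y_{k+s}(x)-y_k(x)=d(s)\text{ for some }s\ge1\text{ satisfying (2)}\}.$$
There are $k<k'$ with $E_k=E_{k'}$. Put $a=k'-k$. Take an additive word beginning with $a$ whose sum $s$ satisfies (2), and let $x$ attain $D(k,s)$. Then $x\in E_k$.

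The increments of $y(x)$ along the word are at most the numbers $d(a_i)$, and they sum to $\sum d(a_i)$. Each is therefore equal to its bound. In particular, $y_{k'}(x)-y_k(x)=d(a)$.

Since $x\in E_{k'}$, some $s'$ satisfying (2) has $y_{k'+s'}(x)-y_{k'}(x)=d(s')$. Adding the last two equalities gives $d(a+s')\ge d(a)+d(s')$, contrary to (2). □

**Proposition 3.1.** *Let $K\ge m$ be an integer. Suppose that $\|y_{k+1}-y_k\|\le B$ for all $k$, and that*
$$D(k+1,s)\le D(k,s)+B/K^2\qquad(0\le k<K,\ 1\le s\le m).$$
*Then $D(K,q)\le\frac12D(0,2q)+C_NB/K$, where $C_N$ depends only on $N$.*

*Proof.* For each $s\le m$, the quantity $D(k,s)-kB/K^2$ is nonincreasing on $0\le k\le K$, with total decrease at most $3mB$. There are $\lfloor K/m\rfloor\ge K/(2m)$ consecutive blocks of length $m$. On one of them, say $[k_0,k_0+m]$, the decrease summed over $s$ is at most $6m^3B/K$.

Thus $|D(k,s)-D(k_0,s)|\le7m^3B/K$ on that block. Lemma 3.2 gives
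$$D(k_0,q)\le\tfrac12D(k_0,2q)+4Cm^3B/K.$$
Finally, $D(K,q)\le D(k_0,q)+B/K$ and $D(k_0,2q)\le D(0,2q)+B/K$. □

### 3.2 Approximate Translation Invariance

A topical map commutes with translations by constant vectors. When the value depends on the state, the iterates drift in a nonconstant direction $\chi$, and this symmetry no longer removes the drift. Definability provides a substitute. Near a distant point, the map almost commutes with translations in a direction close to $\chi$. Moreover, a single direction works at all scales.

**Proposition 3.2.** *Let $G$ be topical, $\chi\in\mathbb R^N$ and $M\ge1$. Suppose that $G$ is definable or that $\chi$ is constant. Then there is $C$ with the following property. For every $t\ge C$ and every $z$ with $\|z\|\le Mt$ and $\|G(z)-z\|\le M$, there is $\xi\in\mathbb R^N$ such that*
$$\|\xi-\chi\|\le\frac{1+2\|z-t\chi\|}{t}\tag{3}$$
*and*
$$\|H(y+s\xi)-H(y)-s\xi\|\le C\frac{L^2}{t}\tag{4}$$
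*whenever $1\le L\le t$, $\|y-z\|\le L$, $0\le s\le L$, and $H$ is either $G$ or a resolvent $S_\tau$ with $1\le\tau\le L$.*

*Proof.* If $\chi$ is constant, take $\xi=\chi$. Let $G$ be definable, and suppose that the assertion fails for every $C=\lambda>0$.

Failure at $(\lambda,t,z)$ is a definable condition. By (O3), there are definable $z(t)$ and $\lambda(t)\to\infty$ such that $z(t)$ satisfies the two bounds, but no $\xi$ satisfies both (3) and (4) with $C=\lambda(t)$.

Take $\xi(t):=z'(t)$. By Lemma 2.2, applied to $z(t)-t\chi$, this function is bounded and satisfies (3) for large $t$. So it violates (4). By (O2), we can choose definable witnesses $L(t)$, $y(t)$, $s(t)$ and $H_t$ for the violation. For large $t$, either $H_t=G$ throughout, or $H_t=S_{\tau(t)}$ throughout with $\tau$ definable.

Write $L=L(t)$, $s=s(t)$, $\xi=\xi(t)$ and $t'=t+s$. By nonexpansiveness and Lemma 2.1(a),
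$$\|H_t(u)-u\|\le2\|u-z(t)\|+ML\quad\text{for all }u.\tag{5}$$
In particular, the definable functions $y(t)-z(t)$ and $b(t):=H_t(y(t))-y(t)$ are $O(L)$, and hence $O(t)$. By Lemma 2.2, each changes by $O(L^2/t)$ between $t$ and $t'$. Applying the same lemma to $z'$ and integrating gives $z(t')=z(t)+s\xi+O(L^2/t)$. Therefore
$$y(t')=y(t)+s\xi+O(L^2/t),\qquad b(t')=b(t)+O(L^2/t).\tag{6}$$

We also have
$$H_t(y(t'))=H_{t'}(y(t'))+O(L^2/t).\tag{7}$$
This is trivial if $H_t=G$. Otherwise $1\le\tau(t)\le t$, and Lemma 2.2 gives $\tau(t')/\tau(t)=1+O(L/t)$. By (5) and (6), $H_t(y(t'))-y(t')=O(L)$. Lemma 2.1(b) now gives (7).

Combining (6), (7) and nonexpansiveness, we obtain
$$H_t(y(t)+s\xi)=y(t')+b(t')+O(L^2/t)=H_t(y(t))+s\xi+O(L^2/t).$$
But the error was chosen to exceed $\lambda(t)L^2/t$, and $\lambda(t)\to\infty$. This is a contradiction. □

**Remark.** Inequality (4) resembles Verdier's regularity condition for stratifications [24], but no stratification is used. All scales lie between $1$ and $t$, so Lemma 2.2 applies even in structures containing the exponential function.

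## 4 Average Prospect

### 4.1 Growth Rates

We replace the contraction assumption by the following.

**Assumption A.** *At least one of these conditions holds:*

*(D) $R$ is definable.*

*(S) $\|F^t(0)\|_H=o(t)$.*

The contraction assumption implies (S). To see this, let $\bar r=\max|r(x,a)|$. Choosing greedy policies for $k$ steps shows that $F^k(v)$ is within $k\bar r$ of some $R^{f_0}\circ\dots\circ R^{f_{k-1}}(v)$. Hence
$$\|F^k(v)\|_H\le\beta\|v\|_H+2k\bar r.$$
The orbits are therefore bounded in $\|\cdot\|_H$, and the APOE is solvable by (GG). Whenever the APOE is solvable, $F^t(0)-t\rho$ is bounded, so (S) holds.

The next two lemmas identify growth rates. In the definable case they follow the ideas of [18].

**Lemma 4.1.** *Let $\Phi$ be topical. Suppose that $t_n\to\infty$, $z_n/t_n\to c$ and $\Phi(z_n)-z_n\to c$, where $c\in\mathbb R^N$. If $\Phi$ is definable or $c$ is constant, then $\Phi^k(v)/k\to c$ for every $v$.*

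*Proof.* Suppose $c$ is constant, and let $\varepsilon>0$. For some $n$ we have $z_n+c-\varepsilon\le\Phi(z_n)\le z_n+c+\varepsilon$. Iteration gives $\|\Phi^k(z_n)-z_n-kc\|\le k\varepsilon$. The claim follows by nonexpansiveness.

Suppose $\Phi$ is definable. Apply (O3) to the conditions $\|z/t-c\|\le1/\lambda$ and $\|\Phi(z)-z-c\|\le1/\lambda$. We obtain a definable curve with $z(t)/t\to c$ and $\Phi(z(t))-z(t)\to c$. By Lemma 2.2, applied to $z(t)-tc$, we have $z(k+1)-z(k)\to c$. Thus the last term in
$$\|\Phi^{k+1}(v)-z(k+1)\|\le\|\Phi^k(v)-z(k)\|+\|\Phi(z(k))-z(k+1)\|\tag{8}$$
tends to zero. Summation gives $\Phi^k(v)=z(k)+o(k)$. □

For $\theta\in(0,1]$ and $v_0\in\mathbb R^N$, consider the iteration
$$v_{t+1}=G(v_t),\qquad G:=(1-\theta)I+\theta F.\tag{9}$$
The choice $\theta=1$ is the value iteration of [1].

**Lemma 4.2.** *Under Assumption A there is $g\in\mathbb R^N$ such that $v_t/t\to\theta g$ for all $\theta$ and $v_0$. Under (S), $g$ is constant. If $R$ is semialgebraic, then $v_t-t\theta g=O(t^{1-a})$ for some $a\in(0,1)$.*

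*Proof.* Assume (D), and let $h(t)=S_t(0)$, using the resolvent of $F$. Then $F(h(t))-h(t)=h(t)/t$. This function is definable and, by Lemma 2.1(a), bounded. Let $g$ be its limit. The curve $z(t)=h(\theta t)$ satisfies
$$G(z(t))-z(t)=z(t)/t\to\theta g,$$
so Lemma 4.1 applies.

In the semialgebraic case, Puiseux expansion gives $z(t)-t\theta g=O(t^{1-a})$ for some $a\in(0,1)$. By Lemma 2.2, the last term of (8), with $\Phi=G$, is $O(k^{-a})$. Summation gives the rate.

Assume (S). The sequence $\max F^t(0)$ is subadditive and $O(t)$. Hence $F^t(0)/t$ converges to a constant $g$. Given $c>g$, choose $n\ge1$ with $F^n(0)\le nc$, and let
$$h:=\min_{0\le k<n}\big(F^k(0)-kc\big)$$
coordinatewise. Then $F(h)\le h+c$, so $G(h)\le h+\theta c$ and $\limsup v_t/t\le\theta c$. The lower bound is symmetric. □

### 4.2 Convergence of the Increments

Convergence of $v_t/t$ controls the slope of the orbit over long lags. We now halve the lag repeatedly until it equals $q$.

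**Proposition 4.1.** *Let $G$ be topical, $v_t=G^t(v_0)$, and $v_t/t\to\chi$. Suppose that $G$ is definable or that $\chi$ is constant. Put*
$$\omega(T):=\frac1T\Big(1+\max_{t\le2T}\|v_t-t\chi\|\Big).\tag{10}$$
*Then $\omega(T)\to0$, and $v_{T+q}-v_T=q\chi+O(\omega(T)^{1/9})$.*

*Proof.* The first assertion is immediate. Let $T$ be large and write $\omega=\omega(T)\ge1/T$. All implied constants below are independent of $T$ and of the scale $\sigma$.

Put $M=1+\|v_0\|+\|v_1-v_0\|$. Then $\|v_{t+1}-v_t\|\le M$ for all $t$, and $\|v_T\|\le MT$. Take $\xi$ from Proposition 3.2 at $(T,v_T)$. It satisfies $\|\xi-\chi\|\le2\omega$, and hence $\|\xi\|\le2M$. Define
$$\Delta(t,s):=\max(v_{t+s}-v_t-s\xi).$$

*Step 1: approximate monotonicity at one scale.* Let $\sigma$ be an integer with $1\le\sigma\le T\omega^{8/9}$, and put $K=\lfloor(T/\sigma)^{1/8}\rfloor$. Since $K\ge\lfloor\omega^{-1/9}\rfloor$, we may assume $K\ge\max(m,6M)$. We claim that, for integers $t$ and $s$,
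$$\Delta(t+\sigma,s)\le\Delta(t,s)+O(\sigma/K^2)\qquad(T-5K\sigma\le t\le T,\ \ 0\le s\le m\sigma).\tag{11}$$

Put $L=6MK\sigma$. Then $m\sigma\le L\le T$, and in particular the times in (11) are nonnegative. If $\sigma\ge K^4$, let $n=K^4$ and $H=S_{\sigma/n}$. Otherwise let $n=\sigma$ and $H=G$. In both cases $n\le K^4$, and Lemma 2.1 gives
$$\|H^n(v_u)-v_{u+\sigma}\|\le2M\sigma/K^2,\qquad\|H^i(v_u)-v_u\|\le M\sigma\tag{12}$$
for all $u\ge0$ and $0\le i\le n$.

The points $H^i(v_t)$ therefore lie within $L$ of $v_T$. Apply (4) at each of them. By nonexpansiveness of $H$, the errors add, so
$$\|H^n(v_t+s\xi)-H^n(v_t)-s\xi\|\le\frac{nCL^2}{T}\le\frac{36CM^2\sigma}{K^2}.$$
The last inequality uses $\sigma/T\le K^{-8}$. Since $v_{t+s}\le v_t+s\xi+\Delta(t,s)$ and $H$ is topical,
$$H^n(v_{t+s})\le H^n(v_t)+s\xi+\Delta(t,s)+O(\sigma/K^2).$$
Using (12) at $u=t$ and $u=t+s$ proves (11).

*Step 2: descent through the scales.* Let $\sigma_j=2^j$, and let $j^*$ be the largest index with $\sigma_{j^*}\le T\omega^{8/9}$. It exists because $\omega\ge1/T$. For $0\le j<j^*$, put
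$$K_j=\lfloor(T/\sigma_j)^{1/8}\rfloor,\qquad t_0=T,\qquad t_{j+1}=t_j-K_j\sigma_j.$$
Summing a geometric series gives
$$T-t_{j+1}\le T^{1/8}\sum_{i\le j}\sigma_i^{7/8}\le\tfrac52T^{1/8}\sigma_j^{7/8}\le5K_j\sigma_j.$$
For $0\le j\le j^*$, define the slopes
$$\eta_j:=\frac{\Delta(t_j,q\sigma_j)}{q\sigma_j}.$$

Fix $j<j^*$ and consider the sequence $y_k=v_{t_{j+1}+k\sigma_j}/\sigma_j-k\xi$. Its steps have norm at most $3M$. By (11), it satisfies the hypotheses of Proposition 3.1 with $K=K_j$ and a constant $B$ independent of $j$ and $T$. Moreover,
$$D(K_j,q)=q\eta_j,\qquad D(0,2q)=2q\eta_{j+1}.$$
Hence $\eta_j\le\eta_{j+1}+O(1/K_j)$. The errors satisfy
$$\sum_{j<j^*}\frac1{K_j}\le2\sum_{j<j^*}(\sigma_j/T)^{1/8}=O(\omega^{1/9}).$$

At the largest scale, $\sigma_{j^*}>T\omega^{8/9}/2$ and $0\le t_{j^*}\le t_{j^*}+q\sigma_{j^*}\le2T$. By (10),
$$\eta_{j^*}\le\frac{2T\omega}{q\sigma_{j^*}}+2\omega=O(\omega^{1/9}).$$
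It follows that
$$\max(v_{T+q}-v_T-q\chi)\le q\eta_0+2q\omega\le O(\omega^{1/9}).$$
Applying this bound to the topical map $u\mapsto-G(-u)$ and its orbit $(-v_t)$ gives the corresponding lower bound. □

**Theorem 4.1.** *Suppose Assumption A holds. Let $(v_t)$ be given by (9), and let $f_t$ be any policy greedy at $v_t$. Put $\ell=p$ if $\theta=1$, and $\ell=1$ if $0<\theta<1$.*

*(i) At every state,*
$$\frac{v_{t+\ell}-v_t}{\theta\ell}\longrightarrow J^*.$$
*The error is $O(\omega(t)^{1/9})$, where $\omega$ is given by (10) with $\chi=\theta J^*$. If $R$ is semialgebraic, the error is $O(t^{-c})$ for some $c>0$.*

*(ii) For all sufficiently large $t$, the policy that repeats the block $[f_{t+\ell-1},\dots,f_t]$ is optimal at every state. In particular, for $\theta<1$ the stationary policy $f_t^\infty$ is optimal.*

*(iii) If the APOE has a solution $(h,\rho)$, as it does under the contraction assumption, then $J^*=\rho$ and $v_t-t\theta\rho$ converges along each residue class modulo $\ell$. For $\theta<1$ the limit solves the APOE.*

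*Proof.* Let $g$ be as in Lemma 4.2, and put $\chi=\theta g$. We first prove (i) with $g$ in place of $J^*$. The proof of (ii) will show that $g=J^*$.

(i) Take $M$ and $\xi$ as in the proof of Proposition 4.1, and put $y_k=v_{T+k}-k\xi$ for $0\le k\le q$. That proposition gives $y_q-y_0=O(\omega(T)^{1/9})$. Inequality (4), with $H=G$ and $L=3Mq$, gives
$$y_{k+1}=G(y_k+k\xi)-(k+1)\xi=G(y_k)-\xi+O(1/T).$$
Since $F$ is topical, the inequalities
$$y_{k+1}-y_{l+1}\le(1-\theta)(y_k-y_l)+\theta\max(y_k-y_l)\qquad(0\le k,l<q)\tag{13}$$
hold up to an error $O(1/T)$.

We claim that any vectors satisfying (13) exactly, with $y_q=y_0$, also satisfy $y_\ell=y_0$.

If $\theta=1$, consider the topical map
$$u\longmapsto\min_{0\le l<q}\big[y_{l+1}+\max(u-y_l)\big],\tag{14}$$
where the minimum is coordinatewise. By (13), it sends each $y_k$, $k<q$, to $y_{k+1}$. So $y_0$ is periodic, and by (LS) its period divides $p$.

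If $\theta<1$, extend $(y_k)$ periodically and put $d_k=y_{k+1}-y_k$. Then
$$d_{k+1}\le(1-\theta)d_k+\theta\max d_k.$$
Thus $\max d_k$ is nonincreasing and periodic, hence a constant $\mu$. If $d_{k+1}(x)=\mu$, the same inequality forces $d_k(x)=\mu$. Some coordinate therefore equals $\mu$ throughout a period. The $d_k$ sum to zero over a period, so $\mu=0$. All $d_k$ are then nonpositive with zero sum, and hence vanish. This proves the claim.

Apply Lemma 3.1 with $\varphi=\|y_\ell-y_0\|$. For $\psi$, take $\|y_q-y_0\|$ plus the sum of the positive parts of all coordinate violations of (13). We obtain $y_\ell-y_0=O(\omega(T)^{1/9})$, and so
$$v_{T+\ell}-v_T=\ell\theta g+O(\omega(T)^{1/9}).$$
In the semialgebraic case, Lemma 4.2 gives $\omega(T)=O(T^{-a})$.

(ii) Let $\Phi_t=F^{f_{t+\ell-1}}\circ\dots\circ F^{f_t}$. Both for $\theta=1$ and for $\theta<1$,
$$\Phi_t(v_t)-v_t=\frac{v_{t+\ell}-v_t}{\theta}\to\ell g,\qquad\frac{v_t}{\theta t/\ell}\to\ell g.$$
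There are finitely many blocks of deterministic policies. After some time, every block that occurs does so infinitely often. Fix such a block, with operator $\Phi$. Under (D) this operator is definable, and under (S) the vector $\ell g$ is constant. Lemma 4.1, applied along the occurrences of the block, gives $\Phi^k(u)/k\to\ell g$ for every $u$.

For the policy $\boldsymbol\pi$ that repeats the block, the prospect over $k\ell+j$ stages, $0\le j<\ell$, is $\Phi^k(u_j)$ with $u_j$ independent of $k$. Hence $J(\cdot,\boldsymbol\pi)=g$. On the other hand, $J^*\le g$ by (1) and Lemma 4.2. Thus $J^*=g$, and $\boldsymbol\pi$ is optimal.

(iii) The map $\tilde G=G-\theta\rho$ fixes $h$, so its orbit $u_t=v_t-t\theta\rho$ is bounded. In particular $J^*=\rho$. By (i), any cluster point $u$ of $(u_{k\ell+j})_k$ satisfies $\tilde G^\ell(u)=u$. The distances $\|u_{k\ell+j}-u\|$ are then nonincreasing in $k$, so they tend to zero. For $\theta<1$, the equation $\tilde G(u)=u$ is the APOE. □

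**Remarks.** The main new content is (i) and (ii) under (D), where $J^*$ may depend on the state. Part (iii) is known (see [6, 7, 13]), and so is the convergence in (i) for $\theta<1$ under (S) [9]. They are included so that the theorem covers the setting of [1].

The constants depend on the model, on $\theta$ and on $v_0$. We do not claim that the exponent $1/9$ is optimal, and the proof gives no explicit time after which (ii) holds.

**Value iteration.** For a definable prospect map, the average problem is solved asymptotically by the following procedure.

1. Choose $v_0\in\mathbb R^N$ and $\theta\in(0,1)$.
2. Compute the residual $e_t=F(v_t)-v_t$ and a greedy policy $f_t$.
3. Set $v_{t+1}=v_t+\theta e_t$ and repeat step 2.

Then $e_t\to J^*$, and $f_t^\infty$ is optimal for all but finitely many $t$. No condition on the transition structure has to be verified.

## 5 Examples

**Standard prospect maps.** The classical, minimax, conditional value at risk and Choquet maps are piecewise linear. The entropic, mixed entropic and mean-semideviation maps discussed in [1] are definable using $\exp$. So are robust maps whose ambiguity sets are polytopes, $L^r$ balls or relative entropy balls. Theorem 4.1 applies to all of them, for those parameter values for which they are prospect maps. The type of map and the risk preference may differ between state-action pairs.

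**Entropic maps without a solution of the APOE.** Take two states, one action, and
$$R(v|x)=-\log\sum_yQ(y|x)e^{-v(y)}.$$
State 2 is absorbing with reward $0$. State 1 has reward $-\log2$ and moves to either state with probability $1/2$. Undamped iteration from $0$ gives $v_t=(-\log(t+1),0)$. Thus $J^*=0$, the APOE has no solution, and $v_t-tJ^*$ is unbounded. Part (iii) therefore needs its extra hypothesis, while (i) and (ii) still apply.

**Stochastic games.** The Shapley operator of a zero-sum stochastic game with $N$ states and finite action sets is topical and semialgebraic. Simultaneous moves are allowed. Let $V_n$ be the vector of values of the $n$-stage game with total payoff, and let $g=\lim V_n/n$. Theorem 4.1(i) gives
$$V_{n+p}-V_n=pg+O(n^{-c})$$
for some $c>0$ depending on the game.

**Periodicity under the contraction assumption.** Take two states, one action, and the minimax map
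$$R(v)=\big(\min\{v(1),v(2)\},\ v(1)\big).$$
The vector $R(R(v))$ is constant, so the contraction assumption holds with $k=2$ and $\beta=0$. With $r=(1,0)$, undamped iteration gives
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\dots$$
Here $\|v_{t+1}-v_t\|_H=1$ for all $t$. The convergence claim in Theorem 4.2 of [1] thus fails even modulo constants. The gap is in Proposition 4.2 of [1], whose proof merges the rewards of different stages into one terminal vector. The existence claim is correct, as shown in Sec. 4.1.

**The lag is optimal.** We recall an example of Gunawardena and Sparrow (see [6]). Let $k\le\binom N{\lfloor N/2\rfloor}$. Choose distinct vectors $y_0,\dots,y_{k-1}\in\{0,1\}^N$, each with $\lfloor N/2\rfloor$ ones, and extend them periodically. Distinct vectors among them satisfy $\max(y_i-y_j)=1$. Hence the piecewise affine map (14) has this sequence as an orbit of minimal period $k$, and $J^*=0$. A lag that works for undamped iteration in all definable $N$-state models must be divisible by every such $k$, and therefore by $p$.

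**Definability cannot simply be omitted.** Take three states, one action, $r=(1,0,0)$, and
$$R(v)=\big(v(1),\ v(2),\ v(2)+\phi(v(1)-v(2))\big),\qquad\phi(u)=\tfrac12u+\tfrac14\sin u.$$
This is a real analytic prospect map, with $J^*=(1,0,\frac12)$. Starting from $0$, we have $v_t(1)=\theta t$, $v_t(2)=0$, and
$$v_{t+1}(3)=(1-\theta)v_t(3)+\theta\phi(\theta t).$$
In particular, $v_t-t\theta J^*$ is bounded. If $v_{t+k}-v_t$ converged, then so would
$$\phi(\theta(t+k))-\phi(\theta t)=\tfrac12\theta k+\tfrac12\sin(\theta k/2)\cos(\theta t+\theta k/2).$$
This fails for $\theta=1$ and every $k\ge1$. It also fails for $k=1$ and every $\theta\in(0,1)$. So even convergence of $v_t/t$ at rate $O(1/t)$ does not imply convergence of the increments for general prospect maps.
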